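# Luck That Cancels: One Bit per Episode Can Stitch Overlapping Markov Demonstrators in Noisy Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

Future-conditioned supervised learning labels each episode and imitates the episodes that carry a desirable label. The dichotomy of control (DoC) makes this consistent by requiring the label to be conditionally independent of the environment's transitions. Such methods are regarded as unable to *stitch*, that is, to combine the good decisions of different suboptimal demonstrators. We show that this depends on what the independence constraint conditions on.

Consider a finite MDP of horizon $H$ whose transition distributions at each step lie within a bounded ratio of one another. Let the data come from any number of unidentified Markov demonstrators whose state–action distributions overlap. For every policy that uses demonstrated actions, we construct a fair bit that satisfies the *Markov* form of the DoC constraint. A linear form of guidance on this bit, at scale $O(\sqrt H)$, reproduces the policy and predicts its value exactly. The constant is polynomial in the noise, overlap and state–action coverage parameters, and the order $\sqrt H$ is optimal. A linear program finds a bit that yields an optimal policy. Beyond an explicit sample size, its empirical version attains, with high probability, the same optimum as dynamic programming.

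Under the *history* form of the constraint, guidance at scale $\omega$ gains only $O(1+\log\omega)$ over two deterministic demonstrators who disagree with constant probability at each step. A label that stitches them efficiently must therefore depend on luck, in a way that cancels between demonstrators.

## 1 Introduction

Return-conditioned supervised learning treats offline reinforcement learning (RL) as conditional imitation (Chen et al., 2021). In a stochastic environment it can mistake lucky episodes for skilled ones. Yang et al. (2023) address this with the dichotomy of control. They replace the return by a latent label that carries no information about the next transition, and they prove that the conditioned policy earns the return predicted for its label. They give two forms of the constraint. The main one conditions on the whole history. The other, for Markov environments, conditions only on the current state and action.

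Consistency says that a label keeps its promise. It does not say how much a label can promise. In particular, Yang et al. leave stitching unresolved, and stitching is a principal reason to prefer dynamic programming to imitation.

The following example will be used throughout. At each of $H$ steps, the state is drawn uniformly from $\{0,1,2\}$. State $0$ has one action and pays nothing. State $j\in\{1,2\}$ has actions $1$ and $2$, and only action $j$ pays a unit reward. Half of the episodes come from a demonstrator who always chooses $1$, and half from one who always chooses $2$. Each earns $H/3$. The stitched policy earns $2H/3$, but its episodes have probability zero in the data as soon as they visit both $1$ and $2$.

A label that satisfies the history constraint can do little here. The first choice identifies the demonstrator, and everything after it is luck.

The Markov constraint leaves more room, because state $0$ does not reveal who is acting. Select episodes of the first demonstrator in which $0$ is followed unusually often by $1$ and unusually rarely by $2$. Select episodes of the second with the opposite bias. In the pooled selection, all one-step transition frequencies are correct. Yet each rewarding state is now visited mostly by the demonstrator who handles it well. A Markov policy cloned from this selection beats both demonstrators.

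We show that this mechanism is general. Given noise and overlap, a label of probability $2^{-k}$ can move the occupancy measure a fraction of order $\sqrt{k/H}$ of the way toward *any* covered policy. Extrapolating that movement by a factor $\omega$, which we call guidance, completes the trip and preserves consistency. In the example, for $1\le k\le H$ and $\omega\ge1$, the best gain over the demonstrators is as follows.

| Constraint | Plain conditioning | Guidance at scale $\omega$ |
|---|---|---|
| History | $O(1)$ | $O(1+\log\omega)$ |
| Markov | $\Theta(\sqrt{kH})$ | $\Theta(\min\{H,\ \omega\sqrt{kH}\})$ |

We also give a linear program that finds the label, with a finite-sample guarantee. For Markov demonstrators in an arbitrary finite MDP, without noise or overlap, we determine the necessary guidance scale up to a factor $O(H)$.

## 2 Related Work

**Conditioning in Stochastic Environments.** Paster et al. (2022) and Yang et al. (2023) introduced labels constrained to be independent of transitions. We use the two constraints of Yang et al. unchanged, and our Lemma 1 extends their Markovian consistency theorem. Russo (2026) interprets success conditioning as policy improvement.

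**Stitching by Supervised Learning.** Brandfonbrener et al. (2022) show that return conditioning fails to stitch in general and can need exponentially many episodes. Ghugare et al. (2024) relate such failures to data collected by several policies. Proposed remedies relabel returns with a learned critic (Yamagata et al., 2023), generate new episodes from a model (Zhou et al., 2024), or augment goals across episodes (Ghugare et al., 2024). We keep each episode intact and give it one bit.

**Guidance and Occupancy Measures.** Classifier-free guidance extrapolates from an unconditional model toward a conditional one (Ho & Salimans, 2022). Frans et al. (2025) use it for policy improvement. Those methods extrapolate log-probabilities. We extrapolate occupancy measures, whose constraints are linear (Manne, 1960; Puterman, 2014). Methods such as AlgaeDICE (Nachum et al., 2019) exploit the same linearity with a separate weight for each transition. Our difficulty is that all transitions of an episode must share one weight.

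**Trajectory-Level Supervision.** The closest technical work is the change-of-trajectory-measure lemma of Jia et al. (2025). For a single Markov behavior policy, it transfers bounds on additive functions of episodes to other policies under state–action coverage; see also Ren & Xie (2026). The single-demonstrator case of our Theorem 7 is a dual form of this idea and is closely related to the performance difference lemma (Kakade & Langford, 2002). For mixtures of demonstrators, state–action coverage alone is not sufficient (Section 6). Pan & Schölkopf (2024) regress returns on skill and luck terms to evaluate a given policy, and Corollary 8 uses their decomposition. Our overlap condition parallels the connectivity conditions of fixed-effect regression (Jochmans & Weidner, 2019).

## 3 Preliminaries

**Environment Notation.** We consider an MDP with finite action sets and disjoint finite layers of states $S_0=\{s_0\},S_1,\dots,S_{H+1}$, where $H\ge1$. Its transition kernel is $P$. An *edge* is a triple $e=(s,a,s')$ with $P(s'|s,a)>0$. An episode $\tau$ consists of edges $e_t=(s_t,a_t,s_{t+1})$ for $0\le t\le H$. Its return is $R(\tau)=\sum_t r(e_t)$, with $r(e)\in[0,1]$. Reward noise may be included in the next state. A random start is modeled by giving $s_0$ a single action.

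For a Markov policy $\pi$, let $d^\pi(e)$ be the probability of traversing $e$. Its value is $V(\pi)=\sum_e d^\pi(e)r(e)$.

**Data from Several Demonstrators.** An episode from the data distribution $\mathcal D$ is generated by drawing a hidden index $j\in\{1,\dots,M\}$ with probability $p_j>0$ and running a Markov policy $\beta_j$. Put
$$\mu^j=d^{\beta_j},\qquad \mu=\sum_jp_j\mu^j .$$
We write $\mu(s,a)$ and $\mu(s)$ for the probabilities of visiting a pair and a state, and likewise for other edge laws. The behavior-cloning policy is $\bar\beta(a|s)=\mu(s,a)/\mu(s)$.

We delete all states and state–action pairs of probability zero under $\mathcal D$. Thus policies use only demonstrated actions, and the optimal value $V^*$ refers to such policies. The coverage coefficient of $\pi$ is
$$C(\pi)=\max_{s,a}\frac{d^\pi(s,a)}{\mu(s,a)}\ge1 .$$

**Flows.** A *flow* is a real function $g$ on edges whose inflow equals its outflow at every state of $S_1,\dots,S_H$. Its sum over the edges of step $t$ does not depend on $t$ and is called its *total*. A *circulation* is a flow with total zero. We use the norm $\|g\|=\max_e|g(e)|/\mu(e)$.

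For any function $u$ of the episode, $e\mapsto\mathbb E[u\,\mathbf 1_{e\in\tau}]$ is a flow with total $\mathbb Eu$. Also, $d^\pi-\mu$ is a circulation of norm at most $C(\pi)$.

**The Two Constraints.** A *label* is a bit $z$ drawn with $\Pr[z=1|\tau]=q(\tau)$. Its *mass* is $\alpha=\Pr[z=1]>0$, and its edge law is $\mu_+(e)=\Pr[e\in\tau\mid z=1]$. We call the label

- *history-admissible* if $\mathrm{MI}(s_{t+1};z\mid s_0,a_0,\dots,s_t,a_t)=0$ for all $t$;
- *Markov-admissible* if $\mathrm{MI}(s_{t+1};z\mid s_t,a_t)=0$ for all $t$.

Here $\mathrm{MI}$ denotes conditional mutual information. Rewards are functions of edges, so the corresponding constraints on rewards follow. Markov admissibility is equivalent to
$$\mu_+(s,a,s')=\mu_+(s,a)P(s'|s,a), \tag{1}$$
and history admissibility implies it.

Restricting to bits loses no conditional laws. The law of $\tau$ given a value of a general latent is also its law given $z=1$ for some bit satisfying the same constraint.

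## 4 Guided Dichotomy of Control

We first define guidance and check that it is consistent. We then state the program that chooses the label.

### 4.1 Guidance in Occupancy Space

For a scale $\omega>0$, define
$$\mu_\omega=\mu+\omega(\mu_+-\mu),\qquad V_\omega=\mathbb ER+\omega\big(\mathbb E[R\mid z=1]-\mathbb ER\big).$$
For a Markov-admissible label, $\mu_\omega$ is nonnegative exactly when the following *floor* holds for all $(s,a)$:
$$\Pr[z=1\mid s,a]\ \ge\ \alpha(1-1/\omega). \tag{2}$$
The floor says that no single decision is strong evidence against the label. When it holds, the guided policy is
$$\pi_\omega(a|s)=\frac{\mu_\omega(s,a)}{\mu_\omega(s)}\ \propto\ \bar\beta(a|s)\Big(\Pr[z=1\mid s,a]-\alpha(1-1/\omega)\Big), \tag{3}$$
defined arbitrarily where $\mu_\omega(s)=0$. At $\omega=1$ the floor is vacuous, and we recover the Markov policy and value of DoC.

**Lemma 1 (Guidance preserves consistency).** *If a Markov-admissible label satisfies (2), then $d^{\pi_\omega}=\mu_\omega$ and $V(\pi_\omega)=V_\omega$.*

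*Proof.* The function $\mu_\omega$ is a nonnegative flow with total one. It satisfies (1), because $\mu$ and $\mu_+$ do. Suppose $\pi_\omega$ visits each $s\in S_t$ with probability $\mu_\omega(s)$, as it does for $t=0$. Then it traverses $(s,a,s')$ with probability $\mu_\omega(s,a)P(s'|s,a)=\mu_\omega(s,a,s')$. Conservation of flow gives the hypothesis at $t+1$. Summing rewards gives the value. ∎

The proof applies to any distribution over episodes, with $P$ replaced by that distribution's one-step transition frequencies. In particular, it applies to a sample and its empirical MDP.

### 4.2 Finding the Label

Both the Markov constraint and the floor are linear in $q$. We choose the fair bit with the highest conditional return:
$$\max_{0\le q\le1}\ \mathbb E[qR]\quad\text{s.t.}\quad \mathbb Eq=\tfrac12,\qquad \mathbb E[q\mid s,a,s']=\mathbb E[q\mid s,a]\ge\tfrac12\big(1-\tfrac1\omega\big)\ \text{ for all edges}. \tag{4}$$
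The choice $q\equiv\frac12$ is always feasible. The program uses only total returns, and it does not use the demonstrators' identities.

> **Algorithm 1: Guided dichotomy of control**
>
> **Inputs:** $n$ episodes and a scale $\omega$.
>
> 1. Solve (4) under the empirical distribution, with one variable per episode.
> 2. Compute the empirical conditional means $\bar\beta(a|s)$ and $\Pr[z=1|s,a]=\mathbb E[q|s,a]$.
> 3. Return the policy (3) and its predicted value $V_\omega$.

## 5 Stitching Guarantees

We now determine how far a label can move the occupancy measure. Two assumptions make the mechanism of the introduction available.

**Assumption 2 (Noise).** *For some $\lambda\in(0,1]$, any two pairs $(s,a)$ and $(\tilde s,\tilde a)$ at the same step satisfy $P(s'|s,a)\ge\lambda P(s'|\tilde s,\tilde a)$ for all $s'$.*

For a set $I$ of demonstrators, write $p(I)=\sum_{j\in I}p_j$ and $\mu(I,s,a)=\sum_{j\in I}p_j\mu^j(s,a)$.

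**Assumption 3 (Overlap).** *For some $\gamma\in(0,1]$, every step $t$ and every set $I$ satisfy*
$$\sum_{s\in S_t,\ a}\min\{\mu(I,s,a),\ \mu(I^c,s,a)\}\ \ge\ \gamma\min\{p(I),\ p(I^c)\}.$$

The left side is the least error with which one can guess, from one state–action pair, whether the demonstrator belongs to $I$. By concavity, the assumption holds if any two demonstrators' state–action distributions are within $1-\gamma$ in total variation at each step. Whole episodes may still identify the demonstrator with near certainty.

Throughout, set
$$K=\frac{100\sqrt H}{\gamma^2\lambda^4}.$$

**Theorem 4 (Stitching).** *Suppose Assumptions 2 and 3 hold. Let $\pi$ be a Markov policy, let $1\le k\le H$ be an integer, and let $0<\eta\le\sqrt k/(KC(\pi))$. There is a Markov-admissible label of mass $2^{-k}$ with*
$$\mu_+=(1-\eta)\mu+\eta\,d^\pi .$$
*Consequently:*

1. *Plain conditioning on this label earns $(1-\eta)\mathbb ER+\eta V(\pi)$.*
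2. *Guidance at scale $\omega=1/\eta$ gives $\pi_\omega=\pi$ and $V_\omega=V(\pi)$.*
3. *If $\omega\ge KC(\pi^*)$ for some optimal policy $\pi^*$, every solution of (4) has $V(\pi_\omega)=V_\omega=V^*$.*

Appendix A contains the proof. No coverage of the episodes or returns of $\pi$ is required. The numbers of states, actions and demonstrators do not appear.

Let $\xi=\min_{s,a}\bar\beta(a|s)$. Assumption 2 gives $d^\pi(s)\le\mu(s)/\lambda$, so every policy has
$$C(\pi)\le C_0:=\frac1{\lambda\xi}.$$

The noise can be small. Take any MDP with at most $S$ states per layer, and replace each transition by a uniform one with probability $\varepsilon$. Then one can take $\lambda=\varepsilon/S$. If the demonstrators are deterministic and each two agree at one state of every layer, one can also take $\gamma=\varepsilon/S$. A scale polynomial in $H$, $S$, $1/\varepsilon$ and $1/\xi$ then suffices.

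**Stitching from a finite sample.** Let $m$ be the number of edges, and let $\mu_{\min}=\min_e\mu(e)$.

**Theorem 5.** *Suppose Assumptions 2 and 3 hold, and let $\delta\in(0,1)$. Run Algorithm 1 with $\omega\ge3KC_0$ on*
$$n\ \ge\ \frac{600K^2\,(4m+\log(1/\delta))}{\mu_{\min}}$$
*independent episodes. With probability at least $1-\delta$, the returned policy is exactly optimal in the empirical MDP, and*
$$|V_\omega-V(\pi_\omega)|\le\varepsilon_n,\qquad V^*-V(\pi_\omega)\le2\varepsilon_n,\qquad \varepsilon_n=2(H+1)^2\sqrt{\frac{3\log(4m/\delta)}{n\mu_{\min}}}.$$

This is proved in Appendix B.

**The history constraint.** The next result shows that the weaker form of the constraint is essential.

**Theorem 6.** *Suppose Assumption 2 holds and there are two deterministic demonstrators. Suppose that, from every pair $(s,a)$ at steps $0,\dots,H-1$, the next state is one where they disagree with probability at least $\sigma>0$. Put $\kappa=\min\{\lambda,\sigma\}$.*

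*For every history-admissible label, of any mass, there is a $\theta\in[0,1]$ such that at each step $t$ the law $\mu_+$ is within $2\exp(-\kappa\lfloor t/2\rfloor)$ of $\theta\mu^1+(1-\theta)\mu^2$ in total variation. If the label satisfies (2) for some $\omega\ge1$, then*
$$V(\pi_\omega)\ \le\ \max_jV(\beta_j)+2+\frac2\kappa\log\frac{11\omega}\sigma .$$

The proof is in Appendix C. For fixed $\lambda$ and $\sigma$, a gain proportional to $H$ requires a scale exponential in $H$.

**Arbitrary environments.** We now drop both assumptions. Let $\omega^*(\pi)$ be the infimum of the scales at which some Markov-admissible label of mass $\frac12$ has $\mu_\omega=d^\pi$. Let $B(\pi)$ be the least $B$ for which there are flows $g^j$ with
$$d^\pi-\mu=\sum_jp_jg^j,\qquad |g^j|\le B\mu^j .$$
Either quantity is $\infty$ when its conditions cannot be met.

For two demonstrators, define
$$w(e)=\frac{p_1\mu^1(e)}{\mu(e)},\qquad c(e)=\min\{p_1\mu^1(e),\ p_2\mu^2(e)\}.$$
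For $U\subseteq S_1\cup\dots\cup S_H$, let $h(U)$ be the net outflow of $w\,d^\pi$ from $U$. This is the net amount of control that $\pi$ hands from one demonstrator to the other inside $U$. Let $c(\partial U)$ be the sum of $c$ over edges with exactly one endpoint in $U$. With $0/0=0$, put
$$\Phi(\pi)=\max_U\frac{|h(U)|}{c(\partial U)} .$$

**Theorem 7.** *In every finite MDP with Markov demonstrators,*
$$B(\pi)\le\omega^*(\pi)\le(2H+1)B(\pi).$$
*If $B(\pi)=\infty$, no label of any mass gives $\mu_\omega=d^\pi$ at any scale. For one demonstrator, $B(\pi)\le C(\pi)$. For two,*
$$\tfrac13\big(\|d^\pi-\mu\|+\Phi(\pi)\big)\ \le\ B(\pi)\ \le\ \|d^\pi-\mu\|+\Phi(\pi).$$

Appendix D gives the proof. Thus two demonstrators can be stitched exactly when the required hand-overs can be routed through transitions they share.

**A consequence for return regression.** Theorem 4 has a dual form that involves no label.

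**Corollary 8.** *Under Assumptions 2 and 3, every additive function $F(\tau)=\sum_tf(e_t)$ and every Markov policy $\pi$ satisfy*
$$|\mathbb E_\pi F-\mathbb E_{\mathcal D}F|\le KC(\pi)\,\mathbb E_{\mathcal D}|F|. \tag{5}$$
*Now fix $W>1+KC_0$ and minimize*
$$y+W\,\mathbb E_{\mathcal D}\Big|R-y-\sum_t\ell(e_t)+\sum_t\Delta(s_t,a_t)\Big|$$
*over $y\in\mathbb R$, functions $\Delta\ge0$, and functions $\ell$ with $\sum_{s'}P(s'|s,a)\ell(s,a,s')=0$ for all $(s,a)$. Every minimizer has $y=V^*$ and $\Delta(s,a)=V^*(s)-Q^*(s,a)$.*

Here $V^*(s)$ and $Q^*(s,a)$ are the optimal value functions. At the population level, one convex regression of total returns on luck and mistakes recovers the optimal advantages. Appendix E has the proof.

## 6 Sharpness in the Running Example

In the example of Section 1, let $s_0$ have one action with no reward, and let $S_{H+1}$ be a single state. Then $\lambda=1$, $\gamma=\frac13$, $\sigma=\frac23$ and $C(\pi^*)=2$. Call $V(\pi_\omega)-H/3$ the *gain*. The optimal policy has gain $H/3$.

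**Proposition 9.** *In this example, consider labels satisfying (2) with $\omega\ge1$.*

1. *For integers $1\le k\le H$, the largest gain of a Markov-admissible label of mass $2^{-k}$ lies between $\min\{H/3,\ \omega\sqrt{kH}/5400\}$ and $\min\{H/3,\ \omega\sqrt{kH}\}$.*
2. *At $\omega=1$, every Markov-admissible label, of any mass, falls short of $V^*$ by at least $\frac29\lfloor H/2\rfloor$.*
3. *Every history-admissible label has gain at most $2+3\log(17\omega)$.*

*Proof.* For the lower bound in part 1, apply Theorem 4 to $\pi^*$ with $\eta=\min\{1/\omega,\ \sqrt{k/H}/1800\}$. Then $\mu_\omega$ is a convex combination of $\mu$ and $d^{\pi^*}$, and the gain is $\omega\eta H/3$.

For the upper bound, $R$ is binomial with parameters $H$ and $\frac13$ under $\mathcal D$. Jensen's inequality and Hoeffding's lemma give, for $x>0$,
$$\exp\big(x(\mathbb E[R|z=1]-H/3)\big)\le2^k\exp(x^2H/8).$$
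Optimizing $x$ yields $\mathbb E[R|z=1]-H/3\le\sqrt{kH(\log 2)/2}$. Now apply Lemma 1.

For part 2, equation (1) makes $(s_t,s_{t+1})$ uniform given $z=1$, for $1\le t<H$. The expected number of visits to $\{1,2\}$ is therefore $2H/3$. With probability $\frac29$, a consecutive pair consists of one visit to $1$ and one to $2$. Every episode in the data then misses one of those two rewards. Sum over $\lfloor H/2\rfloor$ disjoint pairs.

Part 3 is Theorem 6. ∎

So guidance is needed to reach the optimum, and for a fair bit the order $\sqrt H$ cannot be improved.

**Neither assumption can be dropped.** Let $H\ge2$. Deleting state $0$ from the example keeps the noise and removes the overlap. A single state $U$ in layer 2 then has $c(\partial U)=0$ and $|h(U)|=\frac14$ for the optimal policy. By Theorem 7, that policy is unreachable at every scale.

To keep the overlap and remove the noise, let the first transition enter one of two deterministic corridors with equal probability. Two deterministic demonstrators always agree in the first corridor and always disagree in the second, so $\gamma=\frac12$. A policy that alternates between them in the second corridor again has $\Phi=\infty$.

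## 7 Conclusion

The two forms of the DoC constraint give the same consistency guarantee but very different power. The history form forbids any use of luck. The Markov form permits luck that cancels. With noise, overlapping Markov demonstrators and guidance, that freedom is enough for optimal stitching from one bit per episode.

These results concern what episode-level conditioning can express and what program (4) finds. They do not show that gradient training of the original DoC objective finds such labels. The finite-sample result is tabular and offers no saving in computation or data over dynamic programming. We have not determined the best powers of $\lambda$ and $\gamma$, or whether the factor $2H+1$ in Theorem 7 can be reduced to $O(\sqrt H)$.

# Appendix

## A Proof of Theorem 4

We first divide the desired change of occupancy among the demonstrators. We then realize each share by a bounded reweighting of that demonstrator's episodes. The individual shares need not respect $P$, and this is where luck enters.

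We use the following form of the max-flow min-cut theorem (Gale, 1957). Consider a finite undirected network with edge capacities and vertex supplies that sum to zero. A signed edge flow within the capacities, with net outflows equal to the supplies, exists if and only if the absolute supply of every vertex set is at most the capacity of its boundary.

We also use one consequence of Assumption 2. Let $\bar P(s')=\max_{s,a}P(s'|s,a)$. If $\nu(s')$ is the probability of visiting $s'$ under any policy or mixture of policies, then every pair $(s,a)$ at the preceding step satisfies
$$\nu(s')\le\bar P(s')\le P(s'|s,a)/\lambda. \tag{6}$$
In particular, all transitions between consecutive layers have positive probability, and every policy visits every state with positive probability.

**Lemma 10.** *Fix a step $t$, and let the numbers $y^j$ satisfy $\sum_jp_jy^j=0$ and $|y^j|\le Y$. Under Assumption 3, there are functions $x^j$ on the state–action pairs of step $t$ with*
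$$\sum_{s,a}x^j(s,a)=y^j,\qquad \sum_jp_jx^j(s,a)=0,\qquad |x^j(s,a)|\le\frac Y\gamma\,\mu^j(s,a).$$

*Proof.* Join demonstrator $j$ to the pair $(s,a)$ with capacity $(Y/\gamma)p_j\mu^j(s,a)$. Give $j$ the supply $p_jy^j$, and give the pairs supply zero.

Consider a vertex set whose demonstrators form $I$. Its absolute supply is at most $Y\min\{p(I),p(I^c)\}$. Each pair, on whichever side it lies, contributes at least $(Y/\gamma)\min\{\mu(I,s,a),\mu(I^c,s,a)\}$ to the boundary capacity. Assumption 3 therefore gives the cut condition. Let $p_jx^j(s,a)$ be the flow from $j$ to $(s,a)$. ∎

**Lemma 11 (Dividing a circulation).** *Under Assumptions 2 and 3, every circulation $g$ can be written as $\sum_jp_jg^j$, where the $g^j$ are circulations and*
$$|g^j|\le\frac{10}{\gamma^2\lambda^2}\,\|g\|\,\mu^j .$$

*Proof.* By scaling, assume $\|g\|=1$.

*Step 1: make each share sum to zero at every step.* The functions $(g/\mu)\mu^j$ have $p$-average $g$. Let $m^j_t$ be the sum of $(g/\mu)\mu^j$ over step $t$. Then $|m^j_t|\le1$ and $\sum_jp_jm^j_t=0$. Apply Lemma 10 at each step with $y^j=-m^j_t$, and set
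$$f^j(s,a,s')=\frac{g(s,a,s')}{\mu(s,a,s')}\,\mu^j(s,a,s')+x^j(s,a)P(s'|s,a).$$
Now $\sum_jp_jf^j=g$, each $f^j$ sums to zero over each step, and $|f^j|\le(2/\gamma)\mu^j$.

*Step 2: restore conservation.* Fix $0\le t<H$. For $s'\in S_{t+1}$, let $y^j(s')$ be the outflow minus the inflow of $f^j$ at $s'$. Since $g$ is a flow, Step 1 and (6) give
$$\sum_jp_jy^j(s')=0,\qquad \sum_{s'}y^j(s')=0,\qquad |y^j(s')|\le\frac4\gamma\,\bar P(s').$$
For each $s'$, apply Lemma 10 at step $t$ to the numbers $y^j(s')$, and call the result $b^j(s,a,s')$. By (6),
$$|b^j(s,a,s')|\le\frac4{\gamma^2}\,\bar P(s')\,\mu^j(s,a)\le\frac4{\gamma^2\lambda}\,\mu^j(s,a,s').$$
Define the correction
$$\tilde b^j(s,a,s')=b^j(s,a,s')-\mu(s')\sum_{s''\in S_{t+1}}b^j(s,a,s'').$$
It has the following properties.

- Its $p$-average is zero on every edge.
- Its outflow from every state of $S_t$ is zero.
- Its inflow at $s'$ is $y^j(s')-\mu(s')\sum_{s''}y^j(s'')=y^j(s')$.

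The correction therefore restores conservation on $S_{t+1}$ without changing the balance on $S_t$ or the sum over step $t$.

Let $g^j$ be $f^j$ plus the corrections for all $t<H$. These are circulations with $p$-average $g$. One more use of (6) gives
$$|g^j|\le\Big(\frac2\gamma+\frac4{\gamma^2\lambda}+\frac4{\gamma^2\lambda^2}\Big)\mu^j\le\frac{10}{\gamma^2\lambda^2}\,\mu^j. \qquad∎$$

The next lemma uses products with imaginary coefficients, a device from the theory of lacunary series (Salem & Zygmund, 1947).

**Lemma 12 (Lifting to episodes).** *Suppose Assumption 2 holds. Let $\beta$ be a Markov policy with edge law $\nu$, and let $1\le k\le H$ be an integer. If $g$ is a circulation with*
$$|g|\le b\,\nu,\qquad b=\frac{\lambda^2}{10}\sqrt{\frac kH},$$
*then some function $L$ from episodes to $[0,2^k]$ satisfies $\mathbb E_\beta[L\,\mathbf 1_{e\in\tau}]=\nu(e)+g(e)$ for all edges $e$.*

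*Proof.* Append a dummy step $H+1$ with a single action that leads to a single state $s_{H+2}$. Write $g(s)$ for the outflow of $g$ at $s$. On the edges of steps $0,\dots,H$, define
$$\bar g(s,a,s')=g(s)\,\beta(a|s)\,\nu(s'),\qquad f=g-\bar g .$$
The outflow of $f$ from every state is zero. Since $g$ has total zero, $f$ has the same inflow as $g$ at every state, and $\bar g=0$ at step $0$. By (6), $|f|\le(2b/\lambda)\nu$.

*Step 1: perturb two consecutive edges.* For $0\le t\le H$, call $(e_t,e_{t+1})$ *window* $t$, and set
$$v_t=\frac{f(e_t)}{\nu(e_t)}\cdot\frac{\nu(s_{t+2})}{P(s_{t+2}\mid s_{t+1},a_{t+1})},\qquad\text{so that}\qquad |v_t|\le\frac{2b}{\lambda^2}=\frac15\sqrt{\frac kH}.$$
Take $v_t=0$ if $\nu(e_t)=0$. Multiplying the law of window $t$ by $v_t$ gives the signed measure
$$f(e_t)\,\beta(a_{t+1}|s_{t+1})\,\nu(s_{t+2}).$$
Its marginal on $(s_t,s_{t+2})$ is zero, so
$$\mathbb E_\beta[v_t\mid s_t,s_{t+2}]=0. \tag{7}$$
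Its marginal on $e_t$ is $f$. For $t<H$, its marginal on $e_{t+1}$ is $\bar g$, by conservation of $g$. With $v_{-1}=0$, every edge $e$ of step $t\le H$ thus satisfies
$$\mathbb E_\beta[(v_t+v_{t-1})\mathbf 1_{e_t=e}]=f(e)+\bar g(e)=g(e). \tag{8}$$

*Step 2: combine the perturbations.* Fix a parity. At most $H$ windows have that parity. Divide them into $k$ groups, possibly empty, each of size at most $\lceil H/k\rceil\le2H/k$. For a group $G$, put
$$\phi_G=\tfrac12\,\mathrm{Im}\prod_{t\in G}(1+4\mathrm i\,v_t).$$
The squared modulus of the product is at most
$$\Big(1+\frac{16k}{25H}\Big)^{2H/k}\le\exp(32/25)<4 .$$
Hence $|\phi_G|\le1$, and $L^{\rm par}=\prod_G(1+\phi_G)$ takes values in $[0,2^k]$.

Condition on the states at all times of this parity. By the Markov property, the windows of this parity are then independent, and by (7) their variables $v_t$ have mean zero. If we also condition on one such window $t$, every factor $1+4\mathrm i\,v_{t'}$ with $t'\ne t$ averages to one. The conditional mean of $L^{\rm par}$ is therefore $1+2v_t$.

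The edge $e_0$ lies in no odd window. It is conditionally independent of the odd windows, so $\mathbb E_\beta[L^{\rm odd}\mid e_0]=1$.

Take $L=\frac12(L^{\rm even}+L^{\rm odd})$. An edge of step $t\ge1$ lies in windows $t$ and $t-1$, which have opposite parities. So for every edge $e$ of every step $t\le H$,
$$\mathbb E_\beta[L\,\mathbf 1_{e_t=e}]=\mathbb E_\beta[(1+v_t+v_{t-1})\mathbf 1_{e_t=e}],$$
and (8) finishes the proof. ∎

### A.1 Completing the Proof

We prove the following stronger statement:

$$\text{every circulation with }\|g\|\le\sqrt k/K\text{ equals }\mu_+-\mu\text{ for some label of mass }2^{-k}. \tag{9}$$

Lemma 11 gives circulations $g^j$ with $|g^j|\le(\lambda^2/10)\sqrt{k/H}\,\mu^j$. Lemma 12, applied to each $\beta_j$, gives functions $L^j$. Let $J$ be the hidden demonstrator, and define
$$q(\tau)=2^{-k}\,\mathbb E[L^J(\tau)\mid\tau]\in[0,1].$$
This depends on the episode alone, and
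$$\mathbb E[q\,\mathbf 1_{e\in\tau}]=2^{-k}\sum_jp_j\big(\mu^j(e)+g^j(e)\big)=2^{-k}\big(\mu(e)+g(e)\big).$$
Summing over one step shows that the mass is $2^{-k}$. This proves (9).

Apply (9) to $g=\eta(d^\pi-\mu)$. The law $\mu_+=(1-\eta)\mu+\eta d^\pi$ satisfies (1), so the label is Markov-admissible. At scale $1/\eta$ we have $\mu_\omega=d^\pi\ge0$, so the floor holds. Claims 1 and 2 follow from Lemma 1, since $\pi$ visits every state.

For claim 3, take $\pi=\pi^*$, $k=1$ and $\eta=1/\omega$. This gives a feasible point of (4) with $V_\omega=V^*$. On the feasible set, $V_\omega$ is an increasing affine function of the objective, and $V_\omega=V(\pi_\omega)\le V^*$ by Lemma 1. Every solution therefore attains $V^*$. ∎

## B Proof of Theorem 5

Hats denote empirical quantities. For a function $u$ of the episode, write $(\hat Au)(e)=\hat{\mathbb E}[u\,\mathbf 1_{e\in\tau}]$. We first transfer (9) to the sample.

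**Lemma 13.** *Under the hypotheses of Theorem 5, the following hold with probability at least $1-\delta/2$. First, $\|\hat\mu-\mu\|\le\frac1{16}$. Second, every circulation $g$ equals $\hat Au$ for some $u$ with $|u|\le(2K+\frac18)\|g\|$.*

*Proof.* The unit ball of circulations has dimension at most $m$, so it has a $\frac14$-net $\mathcal N$ with at most $9^m$ points. For $g\in\mathcal N$, apply (9) to $g/K$ with $k=1$, and put $u_g=K(2q-1)$. Then $|u_g|\le K$ and $\mathbb E[u_g\mathbf 1_{e\in\tau}]=g(e)$.

The variable $u_g\mathbf 1_{e\in\tau}$ has variance at most $K^2\mu(e)$ and deviates from its mean by at most $2K$. Bernstein's inequality gives
$$\Pr\Big[|(\hat Au_g)(e)-g(e)|>\tfrac1{16}\mu(e)\Big]\le2\exp\Big(-\frac{n\mu_{\min}}{600K^2}\Big).$$
The same bound holds for $\hat\mu(e)-\mu(e)$. Since $\log(4m(9^m+1))\le4m$, with probability at least $1-\delta/2$ none of these deviations occurs. In particular, every edge is observed.

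On this event, summing over one step gives $|\hat{\mathbb E}u_g|\le\frac1{16}$. The function $\tilde u_g=u_g-\hat{\mathbb E}u_g$ is bounded by $K+\frac1{16}$. Its image $\hat A\tilde u_g$ is a circulation, and
$$\|\hat A\tilde u_g-g\|\le\tfrac1{16}+\tfrac1{16}\cdot\tfrac{17}{16}<\tfrac14 .$$

By the net property and scaling, every circulation $g$ therefore has a function $u$ with $|u|\le(K+\frac1{16})\|g\|$ such that $g-\hat Au$ is a circulation of norm at most $\frac12\|g\|$. Repeat this on the remainder and sum the geometric series. ∎

### B.1 Completing the Proof

Work on the event of Lemma 13, where $\hat P\le\frac{17}{15}P$. Let $\hat d$ be the edge law of an optimal Markov policy in the empirical MDP. By (6), $\hat d(s)\le\frac{17}{15}\mu(s)/\lambda$. Hence $\hat d(e)\le(\frac{17}{15})^2C_0\,\mu(e)$, and the circulation $\hat d-\hat\mu$ has norm at most $1.3\,C_0$.

Since $K\ge100$, Lemma 13 gives a function $u$ with $\hat Au=\hat d-\hat\mu$ and $|u|\le3KC_0\le\omega$. The label $q=\frac12(1+u/\omega)$ has empirical mass $\frac12$ and empirical edge law $\hat\mu+(\hat d-\hat\mu)/\omega$. It is feasible for the empirical program, and its guided flow is $\hat d$. Apply Lemma 1 in the empirical MDP. As in Section A.1, every solution gives an empirically optimal policy, and $V_\omega$ is its empirical value.

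Put $\zeta=\sqrt{3\log(4m/\delta)/(n\mu_{\min})}$, which is less than one. Chernoff's bound gives $\|\hat\mu-\mu\|\le\zeta$ with probability at least $1-\delta/2$. Then $\hat P\ge(1-2\zeta)P$, so corresponding rows differ by at most $2\zeta$ in total variation.

For any policy, the two episode laws differ by at most $2(H+1)\zeta$. Returns lie in $[0,H+1]$, so the true and empirical values differ by at most $\varepsilon_n$. Both error bounds follow. ∎

## C Proof of Theorem 6

Let $Q$ be the law of the episode given $z=1$. By history admissibility, under $Q$ the next state has law $P(\cdot|s_t,a_t)$ given the whole history. Also, every episode in the support of $Q$ follows one demonstrator throughout.

**The label selects a demonstrator.** Let $T$ be the first step at whose state the demonstrators disagree. Let $J$ be the demonstrator whose action is taken there. If there is no such step, set $T=\infty$ and $J=1$. Put $\theta=Q(J=1)$ and $\varepsilon_t=2\exp(-\kappa\lfloor t/2\rfloor)$.

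The first claim is trivial for $t\le1$. Fix $t\ge2$ and put $l=\lfloor t/2\rfloor$. Then $Q(T>l)\le(1-\sigma)^l$.

Condition on any history through $a_l$ on which $T\le l$. This history determines $J$, and the rest of the episode follows $\beta_J$ in the true environment. Any two rows of $P$ at the same step overlap in mass at least $\lambda$. Couple the episode with an ordinary run of $\beta_J$ over the next $t-l\ge l$ transitions. This shows that the conditional law of $e_t$ is within $(1-\lambda)^l$ of $\mu^J$.

For a $[0,1]$-valued function $f$ on the edges of step $t$, write $\mu^j(f)$ for its mean under $\mu^j$. We obtain
$$\big|\mathbb E_Q[f(e_t)-\mu^J(f)]\big|\le(1-\sigma)^l+(1-\lambda)^l\le\varepsilon_t .$$
This is the first claim.

**Guidance cannot amplify the remainder enough.** Put $\vartheta=p_1+\omega(\theta-p_1)$. For the same functions $f$,
$$\big|\mu_\omega(f)-\vartheta\mu^1(f)-(1-\vartheta)\mu^2(f)\big|\le\omega\varepsilon_t .$$
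At step $H$, let $f$ indicate that the demonstrators disagree and the first one's action is taken. Then $\mu^1(f)\ge\sigma$ and $\mu^2(f)=0$. Since $\mu_\omega\ge0$, we get $\vartheta\ge-\omega\varepsilon_H/\sigma$. Symmetrically, $1-\vartheta\ge-\omega\varepsilon_H/\sigma$.

Let $\bar\vartheta$ be the point of $[0,1]$ nearest to $\vartheta$. At step $t$, the expected reward under $\mu_\omega$ exceeds that under $\bar\vartheta\mu^1+(1-\bar\vartheta)\mu^2$ by at most
$$\min\{1,\ \omega\varepsilon_t+\omega\varepsilon_H/\sigma\}\le\min\{1,\ A\exp(-\kappa\lfloor t/2\rfloor)\},\qquad A=4\omega/\sigma .$$
That mixture earns at most $\max_jV(\beta_j)$. The excesses sum to at most
$$2+2\int_0^\infty\min\{1,\ A\exp(-\kappa x)\}\,dx=2+\frac2\kappa(1+\log A)\le2+\frac2\kappa\log\frac{11\omega}\sigma .$$
By Lemma 1, the total reward under $\mu_\omega$ is $V(\pi_\omega)$. ∎

## D Proof of Theorem 7

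Write $g=d^\pi-\mu$.

**From labels to flows.** Suppose a label of mass $\alpha$ has $\mu_\omega=d^\pi$. Put $u=\omega(q/\alpha-1)$ and $g^j(e)=\mathbb E_{\beta_j}[u\,\mathbf 1_{e\in\tau}]$. These are flows with $\sum_jp_jg^j=g$ and $|g^j|\le(\max|u|)\,\mu^j$. Thus $B(\pi)$ is finite. If $\alpha=\frac12$, then $|u|\le\omega$, so $B(\pi)\le\omega^*(\pi)$.

**From flows to labels.** Given flows with $|g^j|\le B\mu^j$, let $\rho^j=g^j/\mu^j$ on edges and on states, with $0/0=0$. At a state, $g^j(s)$ means the outflow. Define
$$u^j(\tau)=\sum_{t=0}^H\rho^j(e_t)-\sum_{t=1}^H\rho^j(s_t),\qquad\text{so that}\qquad |u^j|\le(2H+1)B .$$
For a fixed $t$, regroup this as
$$u^j=\rho^j(e_t)+\sum_{l>t}\big(\rho^j(e_l)-\rho^j(s_l)\big)+\sum_{l<t}\big(\rho^j(e_l)-\rho^j(s_{l+1})\big).$$
Under $\beta_j$, each term of the first sum has mean zero given $s_l$. Each term of the second has mean zero given $s_{l+1}$, because inflow equals outflow. The Markov property gives $\mathbb E_{\beta_j}[u^j\mid e_t]=\rho^j(e_t)$.

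Let $J$ be the hidden demonstrator, and let $u=\mathbb E[u^J\mid\tau]$. Then $\mathbb E[u\,\mathbf 1_{e\in\tau}]=g(e)$ and $\mathbb Eu=0$. For any positive $\omega\ge(2H+1)B$, the label $q=\frac12(1+u/\omega)$ has mass $\frac12$ and $\mu_+=\mu+g/\omega$. It satisfies (1), and $\mu_\omega=d^\pi$.

For one demonstrator, the only choice is $g^1=g$. Thus $B(\pi)=\|g\|\le C(\pi)$.

**Two demonstrators.** Every decomposition of $g$ has the form
$$p_1g^1=wg+x,\qquad p_2g^2=(1-w)g-x$$
for some function $x$ on edges. We have $wg=wd^\pi-p_1\mu^1$, and $\mu^1$ is a flow. Hence $g^1$ and $g^2$ are flows exactly when $x$ has net outflow $-h(U)$ from every $U\subseteq S_1\cup\dots\cup S_H$.

Suppose $\Phi(\pi)<\infty$. Merge $s_0$ and $S_{H+1}$ into one vertex, which receives the balancing supply. Gale's theorem gives such an $x$ with $|x|\le\Phi(\pi)\,c$. Therefore $B(\pi)\le\|g\|+\Phi(\pi)$.

Conversely, suppose $|g^j|\le B\mu^j$. Then $\|g\|\le B$. The two displayed equations give $|x|\le2Bp_1\mu^1$ and $|x|\le2Bp_2\mu^2$, so $|x|\le2Bc$. It follows that $|h(U)|\le2B\,c(\partial U)$ for all $U$. Hence $\|g\|+\Phi(\pi)\le3B$. ∎

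## E Proof of Corollary 8

Take the fair bit of Theorem 4 with $1/\eta=KC(\pi)$, and put $u=KC(\pi)(2q-1)$. Then $\mathbb E_{\mathcal D}[u\,\mathbf 1_{e\in\tau}]=d^\pi(e)-\mu(e)$. Therefore $\mathbb E_\pi F-\mathbb E_{\mathcal D}F=\mathbb E_{\mathcal D}[uF]$, which gives (5).

Now let $F$ be the residual inside the absolute value in the regression. It is additive, since the constant can be assigned to the first edge. The luck terms have mean zero under every policy, so
$$V(\pi)=y-\mathbb E_\pi\sum_t\Delta(s_t,a_t)+\mathbb E_\pi F,\qquad |\mathbb E_\pi F|\le(1+KC_0)\,\mathbb E_{\mathcal D}|F| . \tag{10}$$
Apply this to a deterministic policy $\pi^*$ that is optimal from every state. The objective is then at least
$$V^*+\mathbb E_{\pi^*}\sum_t\Delta(s_t,a_t)+(W-1-KC_0)\,\mathbb E_{\mathcal D}|F| .$$

The value $V^*$ is attained by $y=V^*$, $\Delta=V^*(s)-Q^*(s,a)$ and $\ell=r(s,a,s')+V^*(s')-Q^*(s,a)$, because the residual telescopes to zero. Every minimizer therefore has $F=0$ almost surely, $y=V^*$, and $\mathbb E_{\pi^*}\sum_t\Delta=0$. Since $\pi^*$ visits every state, $\Delta(s,\pi^*(s))=0$ for all $s$.

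Finally, let $\pi$ choose $a$ at $s$ and follow $\pi^*$ elsewhere. By (10), $V^*-V(\pi)=d^{\pi^*}(s)\,\Delta(s,a)$. The same difference equals $d^{\pi^*}(s)\,(V^*(s)-Q^*(s,a))$. Dividing by $d^{\pi^*}(s)>0$ identifies $\Delta$. ∎
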